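\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mone}{\mathbf{1}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bz}{\bm{z}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\hat}{\widehat}
\allowdisplaybreaks

\title{A Short Proof of Posterior Contraction\\ in Overparameterized Nonlinear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

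\begin{document}

\begin{abstract}
Wakayama (2024) states that a posterior built on the spectrum of the sample covariance matrix contracts in predictive risk in overparameterized generalized linear models. We show that this statement is false as printed, and we give a short, self-contained proof of a corrected version. The correction places the prior on the principal subspace, keeps the true coefficient within the truncation radius, and bounds the response variance. Counterexamples show that none of these changes can be omitted, and that the closed-form rate in the original statement must also be replaced. The proof uses a dilation of the prior's support and one fractional moment of the likelihood. It gives the original general rate when the link is bounded or bi-Lipschitz, or when the covariates are sub-exponential. In all other cases, an additional argument gives that rate up to a factor of $\log n$.
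\end{abstract}

\maketitle

\section{Introduction}
A regression model with far more coefficients than observations can predict well when the covariance spectrum of its covariates decays suitably \cite{bartlett}. Wakayama and Imaizumi \cite{wi} turned this principle into a Bayesian method for linear regression, in which the leading sample eigenvalues and eigenvectors determine the prior. Wakayama \cite{wakayama} extended the method to generalized linear models (GLMs) with a Lipschitz link. The main result there, \cite[Theorem 1]{wakayama}, asserts that the posterior distribution of the regression function contracts in the $L_2$ norm of the covariate distribution.

The argument in \cite{wakayama} invokes the general theorem of Ghosal, Ghosh and van der Vaart \cite[Theorem 2.1]{ggv} and refers to \cite{wi} for its entropy, prior-tail and prior-mass conditions. The general theorem requires a metric in which models can be tested, such as the Hellinger distance. It is applied in \cite{wakayama} to the covariance norm on the coefficients, and this requirement is not checked.

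In this paper, contraction is proved directly. The printed theorem cannot be proved at full strength, because it is false, so we also identify what has to change. The results are as follows.
\begin{itemize}
\item After three corrections, the posterior contracts at the rate $\varepsilon_n$ of \cite{wakayama} if the link is bounded or bi-Lipschitz, or if the covariates are sub-exponential (Theorem~\ref{thm:main}). The proof needs no general contraction theorem, sieve, or Gaussian small-ball estimate. It also dispenses with one of the original spectral conditions.
\item Each correction is justified by a counterexample (Propositions~\ref{prop:collapse} and~\ref{prop:necessary}). In particular, the printed prior drives the posterior to a constant predictor. The closed-form rate in \cite{wakayama} also fails, and we give a valid explicit rate.
\item For every Lipschitz link, and with no tail condition on the covariates, the corrected statement holds at the rate $\varepsilon_n\log n$ (Theorem~\ref{thm:general}). We do not know whether this logarithm is needed.
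\end{itemize}

\subsection{Related work}
The closest results are those of \cite{wakayama,wi}. Placing the prior on the principal subspace is not our idea. The May 2025 version of \cite{wi} does so for the linear model, with an ellipsoidal truncation and a bound on the true coefficient. The computational appendix of \cite{wakayama} also uses a Gaussian prior with low-rank covariance.

Summing square roots of posterior masses over a cover is the method of Walker \cite{walker} and of Walker, Lijoi and Pr\"unster \cite{wlp}. Other fractional powers appear in \cite{zhang,xing}. We let the power tend to zero like $(\log n)^{-2}$, which gives the $L_2$ rate for unbounded links without passing through the Hellinger distance. The lower bound on the marginal likelihood in Lemma~\ref{lem:evidence} is the argument of \cite[Lemma 8.1]{ggv}. The dilation in Lemma~\ref{lem:mass} is borrowed from the analysis of universal portfolios by Blum and Kalai \cite{bk}. Lemma~\ref{lem:cell} is a Chernoff bound of the kind used for one-sided tests in exponential families.

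The proof of Theorem~\ref{thm:general} compares population and empirical risk in the manner of the optimistic rates of \cite{sst}. For this comparison we use the Gaussian smoothing of PAC-Bayesian margin bounds \cite{lst,mcallester}.

\subsection{Organization}
Section~\ref{sec:model} describes the model and the prior. Section~\ref{sec:main} states the contraction theorem and explains the corrections. Section~\ref{sec:extension} treats arbitrary links and covariates, and Section~\ref{sec:discussion} discusses limitations. Appendix~\ref{app:main} contains the whole proof of Theorem~\ref{thm:main}. Appendices~\ref{app:extension} and~\ref{app:counter} prove the extension and the negative results.

\subsection{Notation}
We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for all large $n$, and $a_n\lessapprox b_n$ if $a_n(\log n)^c\lesssim b_n$ for every $c>0$. The constant $C$ may change from line to line, but it depends neither on $n$ nor on the multiplier $M$ in the theorems. The abbreviation w.h.p.\ means with probability tending to one. We put $a\wedge b=\min(a,b)$, $a_+=\max(a,0)$ and $\|\bu\|_A^2=\bu^\top A\bu$. For probability measures $P$ and $P'$, the mean and the variance of $\log(\dd P/\dd P')$ under $P$ are $K(P,P')$ and $V(P,P')$.

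\section{One-parameter Generalized Linear Model}\label{sec:model}
This section recalls the model (\S\ref{sub:setting}) and defines the prior and the posterior (\S\ref{sub:method}).

\subsection{Setting}\label{sub:setting}
Fix a nondegenerate exponential family with densities $\exp\{\theta y-\psi(\theta)+c(y)\}$, where $\theta$ ranges over an open interval. Its members have mean $\psi'(\theta)$ and variance $\psi''(\theta)$. Fix also a $G$-Lipschitz link $g$ from $\R$ into the set of means. Let $F_t$ be the member with mean $g(t)$, and let $f_t$ and $\theta(t)$ be its density and natural parameter.

The covariate $\bX\in\R^p$ is centered, and its covariance matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Let $P_{\bb}$ be the law of $(\bX,Y)$ when $Y$ given $\bX$ has law $F_{\bX^\top\bb}$. The data $\mD$ are $n=2m$ independent draws from $P_{\bb^*}$. The law of $\bX$ and the vector $\bb^*$ may depend on $n$, and $p/n\to\infty$. The prediction error of $\bb$ is $\|\Delta_{\bb}\|_P$, where
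\[
\Delta_{\bb}(\bx)=g(\bx^\top\bb)-g(\bx^\top\bb^*),\qquad \|h\|_P^2=\Ep[h(\bX)^2].
\]

\subsection{Method}\label{sub:method}
Split $\mD$ into halves $\mD_1$ and $\mD_2=\{(\bx_i,y_i)\}_{i=1}^m$. Let $\hat\Sigma$ be the centered sample covariance matrix of $\mD_1$, with divisor $m$. Its eigenvalues are $\hat\lambda_1\ge\dots\ge\hat\lambda_p$, with orthonormal eigenvectors $\hat{\bm v}_j$. Choose a fixed radius $R>0$ and a rank $k=k_n$ between given bounds $1\le L_\kappa\le U_\kappa$, and put
\[
\hat\Sigma_{1:k}=\sum_{j\le k}\hat\lambda_j\hat{\bm v}_j\hat{\bm v}_j^\top,\qquad
Q(\bb)=\bb^\top\hat\Sigma_{1:k}^\dagger\bb,\qquad
E=\mathrm{span}(\hat{\bm v}_1,\dots,\hat{\bm v}_k),
\]
where $\dagger$ denotes the pseudoinverse.

\begin{definition}[Prior Distribution]\label{def:prior}
The prior $\Pi$ is supported on $\mB=\{\bb\in E:\|\bb\|_2\le R\}$. Its density with respect to Lebesgue measure on $E$ is proportional to $e^{-Q}$ there.
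\end{definition}

The prior printed in \cite[Definition 1]{wakayama} has density proportional to $e^{-Q}$ on the ball of radius $R$ in $\R^p$. We denote it by $\Pi^\circ$.

\begin{definition}[Posterior Distribution]
For a Borel set $A$, the posterior probability is $\Pi(A\mid\mD)=Z_A/Z$, where
\[
\Lambda_{\bb}=\prod_{i=1}^m\frac{f_{\bx_i^\top\bb}(y_i)}{f_{\bx_i^\top\bb^*}(y_i)},\qquad
Z_A=\int_A\Lambda_{\bb}\,\dd\Pi(\bb),\qquad Z=Z_{\R^p}.
\]
The posterior under $\Pi^\circ$ is defined in the same way.
\end{definition}

\section{Main Results}\label{sec:main}
We first list the assumptions (\S\ref{sub:ass}). We then state the theorem and compare it with the printed one (\S\ref{sub:result}).

\subsection{Assumptions}\label{sub:ass}
The first three assumptions are those of \cite{wakayama}.

\begin{assumption}\label{ass:emp}
The norm $\|\Sigma\|_\op$ is bounded, and $\|\hat\Sigma-\Sigma\|_\op\le\rho_n\|\Sigma\|_\op$ w.h.p.\ for a sequence $\rho_n\to0$.
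\end{assumption}

\begin{assumption}\label{ass:spec}
A positive sequence $\varepsilon_n\to0$ satisfies
\begin{align*}
&\mathrm{(i)}\ \ n^{-1/2}\lesssim\rho_n\lesssim\varepsilon_n^2,
&&\mathrm{(ii)}\ \ (\rho_n+\lambda_j)\lambda_j\lessapprox\varepsilon_n^2/j\quad(L_\kappa\le j\le U_\kappa),\\
&\mathrm{(iii)}\ \ \textstyle\sum_{j>L_\kappa}\lambda_j\lesssim\varepsilon_n^4,
&&\mathrm{(iv)}\ \ U_\kappa\lessapprox n\varepsilon_n^2.
\end{align*}
\end{assumption}

Condition (ii) will not be used. The third assumption of \cite{wakayama} can be read as concerning either the joint laws or the conditional laws. We allow both readings.

\begin{assumption}\label{ass:KL}
One of the following holds, uniformly in its arguments:
\begin{align}
K(P_{\bb},P_{\bb'}),\ V(P_{\bb},P_{\bb'})&\lesssim\|\bb-\bb'\|_\Sigma^2,\label{eq:joint}\\
K(F_s,F_t),\ V(F_s,F_t)&\lesssim(s-t)^2.\label{eq:cond}
\end{align}
\end{assumption}

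The last assumption does not appear in \cite{wakayama}.

\begin{assumption}\label{ass:new}
\textup{(i)} $\|\bb^*\|_2\le R$. \textup{(ii)} The variance of $F_t$ is at most a constant $v$ for all $t\in\R$.
\end{assumption}

\begin{example}
The variance is bounded in all three models of \cite[Example 1]{wakayama}: normal regression with known variance, logistic regression, and Poisson regression with a bounded positive link. The first two satisfy \eqref{eq:cond}, and so does the third if $\inf g>0$. Indeed, in these cases $\theta(\cdot)$ is Lipschitz, and both $2K(F_s,F_t)$ and $V(F_s,F_t)$ are at most $v\{\theta(s)-\theta(t)\}^2$.
\end{example}

\subsection{Posterior Contraction}\label{sub:result}
Define
\[
\delta_n^2=\rho_n+\lambda_{k+1}+\frac{k(\log n)^3}{n}.
\]
Assumptions~\ref{ass:emp} and~\ref{ass:spec} give
\begin{equation}\label{eq:basic}
n^{-1/4}\lesssim\delta_n\lesssim\varepsilon_n,\qquad \tr(\Sigma)\lesssim k=o(n).
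\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:emp}--\ref{ass:new} hold, and use the prior of Definition~\ref{def:prior}. Suppose that one of the following holds, where $c>0$ is a constant:
\begin{itemize}
\item[(a)] $g$ is bounded;
\item[(b)] $\Ep\exp(c|\bX^\top\bu|)\le2$ for every unit vector $\bu$;
\item[(c)] $|g(s)-g(t)|\ge c|s-t|$ for all $s,t$.
\end{itemize}
Then, for a sufficiently large constant $M$,
\[
\Pi\big(\bb:\|g(\bX^\top\bb)-g(\bX^\top\bb^*)\|_P>M\delta_n\bigm|\mD\big)\longrightarrow0\quad\text{in probability}.
\]
In particular, the same conclusion holds with $\varepsilon_n$ in place of $\delta_n$.
\end{theorem}

Case (a) covers logistic regression and Poisson regression with a bounded link, and case (c) covers the linear model. Neither imposes a further condition on the covariates. Case (b) allows every Lipschitz link, including ReLU and softplus. It contains the sub-Gaussian and log-concave covariates, which are the two classes named in \cite{wakayama}.

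\subsubsection{Necessity of the corrections}
Under $\Pi^\circ$, almost all the volume of the ball lies close to $E^\perp$. The prior penalty for a signal in $E$ is then exponential in $p$, and $n$ observations cannot overcome it.

\begin{proposition}\label{prop:collapse}
Under Assumptions~\ref{ass:emp}--\ref{ass:KL} and~\ref{ass:new}\textup{(i)}, for every $\eta>0$,
\[
\Pi^\circ\big(\bb:\|g(\bX^\top\bb)-g(0)\|_P>\eta\bigm|\mD\big)\longrightarrow0\quad\text{in probability}.
\]
\end{proposition}

\begin{example}\label{ex:sign}
Let $\bX=\pm\bm e_1$ with equal probabilities, and let $F_t=N(t,1)$. Take $L_\kappa=U_\kappa=2$ and $\rho_n=\varepsilon_n^2=n^{-1/2}$. Then $\|\hat\Sigma-\Sigma\|_\op=O_P(1/n)$, and Assumptions~\ref{ass:emp}--\ref{ass:KL} hold, the last in both readings. For $\bb^*=R\bm e_1/2$, Assumption~\ref{ass:new} holds too. By Proposition~\ref{prop:collapse}, the posterior prediction error under $\Pi^\circ$ tends to $R/2$. This contradicts \cite[Theorem 1]{wakayama} as printed.
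\end{example}

\begin{proposition}\label{prop:necessary}
Use the prior $\Pi$, and keep Assumptions~\ref{ass:emp}--\ref{ass:KL}. If either part of Assumption~\ref{ass:new} is omitted, the posterior need not contract at the rate $\varepsilon_n$, or even at the rate $\varepsilon_n\log n$.
\end{proposition}

\subsubsection{The explicit rate}
The second assertion of \cite[Theorem 1]{wakayama} adds the condition $(\rho_n+\lambda_j)\lambda_j\lesssim(nj)^{-1}$ for $L_\kappa\le j\le U_\kappa$. It claims the rate
\[
\bar\varepsilon_n=U_\kappa\lambda_{L_\kappa}^{1/2}(\lambda_{L_\kappa}+\rho_n)^{1/2}.
\]
This fails for both priors. In Example~\ref{ex:sign} the added condition holds and $\bar\varepsilon_n=0$, whereas the error is positive with posterior probability one. Nor is the difficulty confined to zero eigenvalues. Whenever $L_\kappa=U_\kappa$, the added condition gives $\bar\varepsilon_n^2\lesssim U_\kappa/n$, so that $\varepsilon_n=O(\bar\varepsilon_n)$ contradicts Assumption~\ref{ass:spec}(iv).

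The added condition does imply $\lambda_{k+1}\lesssim n^{-1/2}\lesssim\rho_n$. Under it, Theorem~\ref{thm:main} therefore gives the explicit rate $\{\rho_n+k(\log n)^3/n\}^{1/2}$. It also gives the rate $\bar\varepsilon_n$ whenever Assumption~\ref{ass:spec} holds with some $\varepsilon_n=O(\bar\varepsilon_n)$.

\section{Extension to Arbitrary Links and Covariates}\label{sec:extension}
Conditions (a)--(c) can all fail, for example for the ReLU link with polynomially tailed covariates. Assumption~\ref{ass:emp} still limits the influence of large covariates, and this yields the following result.

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{ass:emp}--\ref{ass:new} hold, and use the prior of Definition~\ref{def:prior}. For a sufficiently large constant $M$,
\[
\Pi\big(\bb:\|\Delta_{\bb}\|_P>M(\delta_n+\rho_n^{1/2}\log n)\bigm|\mD\big)\longrightarrow0\quad\text{in probability}.
\]
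Hence the posterior contracts at the rate $\varepsilon_n\log n$, and at the rate $\varepsilon_n$ if $\rho_n(\log n)^2\lesssim\varepsilon_n^2$.
\end{theorem}

\section{Discussion}\label{sec:discussion}
The proof of Theorem~\ref{thm:main} uses little about the prior. Its support is a $k$-dimensional ball, the function $Q$ is convex and nonnegative, and $Q\lesssim n\delta_n^2$ at one point that predicts almost as well as $\bb^*$. The normalizing constant is never estimated, and the sample eigenvectors are never compared with the population ones.

Two limitations remain. Our counterexamples do not justify the logarithm in Theorem~\ref{thm:general}, which may be an artifact of the proof. We have also not treated the extension to an unknown noise variance in \cite[Theorem 2]{wakayama}.

\appendix

\section{Proof of the Main Result}\label{app:main}
Throughout, $n$ is large. Put $\|h\|_m^2=m^{-1}\sum_ih(\bx_i)^2$ and $S=m^{-1}\sum_i\bx_i\bx_i^\top$. If $\bar\bx$ is the mean of the $\bx_i$, then $S-\bar\bx\bar\bx^\top$ has the same law as $\hat\Sigma$, and $\Ep\|\bar\bx\|_2^2=\tr(\Sigma)/m\lesssim k/n$. Hence the event
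\begin{equation}\label{eq:omega}
\Omega=\big\{\|\hat\Sigma-\Sigma\|_\op+\|S-\Sigma\|_\op\le C\gamma_n\big\},\qquad
\gamma_n=\rho_n+\frac{k\log n}{n}\le\delta_n^2,
\end{equation}
holds w.h.p. We bound $Z$ from below, bound $Z_A$ from above on small sets $A$, and sum.

\subsection{The denominator}
\begin{lemma}\label{lem:evidence}
Let $r_n\ge\delta_n$, and let $N\subset\{\|\bb\|_2\le R\}$ be a set determined by $\mD_1$. Suppose that w.h.p.\ $\|\bb-\bb^*\|_\Sigma\le r_n$ throughout $N$. Then $Z\ge\Pi(N)e^{-Cnr_n^2}$ w.h.p. The same holds for $\Pi^\circ$.
\end{lemma}

\begin{proof}
Condition on $\mD_1$, assume $\Pi(N)>0$, and let $\nu=\Pi(\cdot\mid N)$. By Jensen's inequality, $Z\ge\Pi(N)e^{-W}$, where $W=-\int\log\Lambda_{\bb}\,\dd\nu$ is a sum of $m$ independent terms. Under \eqref{eq:joint}, the mean and the variance of $W$ are at most $Cnr_n^2$. Under \eqref{eq:cond}, its mean and variance given the covariates are at most $Cm\sup_N\|\bb-\bb^*\|_S^2$, which is at most $Cnr_n^2$ on $\Omega$. Since $nr_n^2\to\infty$, Chebyshev's inequality gives $W\le Cnr_n^2$ w.h.p.\ in both cases.
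\end{proof}

\begin{lemma}\label{lem:mass}
There is a constant $C_0$ such that $Z\ge\exp(-C_0n\delta_n^2)$ w.h.p.
\end{lemma}

\begin{proof}
For $\bm b\in\mB$ and $0<s<1$, the map $\bb\mapsto(1-s)\bm b+s\bb$ sends $\mB$ into itself and has Jacobian $s^k$. Convexity gives $Q((1-s)\bm b+s\bb)\le Q(\bm b)+Q(\bb)$. Therefore
\begin{equation}\label{eq:dilation}
\Pi\big((1-s)\bm b+s\mB\big)\ge s^ke^{-Q(\bm b)}.
\end{equation}
Let $\bm b$ be the orthogonal projection of $\bb^*$ onto the span of those $\hat{\bm v}_j$ with $j\le k$ and $\hat\lambda_j\ge\delta_n^2$. Then $\bm b\in\mB$, and $Q(\bm b)\le R^2/\delta_n^2\lesssim n\delta_n^2$ by \eqref{eq:basic}.

On $\Omega$, Weyl's inequality gives $\hat\lambda_{k+1}\le\lambda_{k+1}+C\gamma_n$, so every discarded eigenvalue is at most $C\delta_n^2$. Thus
\[
\|\bm b-\bb^*\|_\Sigma^2\le\|\bm b-\bb^*\|_{\hat\Sigma}^2+CR^2\gamma_n\le C\delta_n^2.
\]
The set $N=(1-\delta_n)\bm b+\delta_n\mB$ lies within Euclidean distance $2R\delta_n$ of $\bm b$, so $\|\bb-\bb^*\|_\Sigma\le C\delta_n$ on $N$. By \eqref{eq:dilation}, $-\log\Pi(N)\le k\log n+Q(\bm b)\le Cn\delta_n^2$. Now apply Lemma~\ref{lem:evidence}.
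\end{proof}

\subsection{The numerator}
Let $\Ep_y$ denote expectation given $\mD_1$ and $\bx_1,\dots,\bx_m$.

\begin{lemma}\label{lem:cell}
Let $A\subset\mB$ be a nonempty compact convex set determined by $\mD_1$, and put $d_A(\bx)=\min_{\bb\in A}|\Delta_{\bb}(\bx)|$. For $0<\alpha\le1/2$,
\[
\Ep_y[Z_A^\alpha]\le\exp\Big\{-\frac{\alpha}{4v}\sum_{i=1}^md_A(\bx_i)^2\Big\}.
\]
\end{lemma}

\begin{proof}
The set $\Theta=\theta(\R)$ is an interval on which $\psi''\le v$. By Taylor's theorem,
\begin{equation}\label{eq:mgf}
\psi(\theta+h)-\psi(\theta)\le h\psi'(\theta)+vh^2/2\qquad(\theta,\ \theta+h\in\Theta).
\end{equation}
The left side is $\log\Ep e^{hY}$ when $Y$ has natural parameter $\theta$.

If $d_A(\bx_i)>0$, then $\Delta_{\bb}(\bx_i)$ has one sign on the connected set $A$. Let $h_i$ have that sign and absolute value $d_A(\bx_i)/(2v)$. Otherwise let $h_i=0$. For every $\bb\in A$ we then have $h_i\Delta_{\bb}(\bx_i)\ge2vh_i^2$. The difference $\theta(\bx_i^\top\bb)-\theta(\bx_i^\top\bb^*)$ has the sign of $\Delta_{\bb}(\bx_i)$, and its absolute value is at least $|\Delta_{\bb}(\bx_i)|/v\ge2|h_i|$. So both $\theta(\bx_i^\top\bb^*)+h_i$ and $\theta(\bx_i^\top\bb)-h_i$ belong to $\Theta$.

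Put $T=\sum_ih_i\{y_i-g(\bx_i^\top\bb^*)\}$ and $w=v\sum_ih_i^2$. Applying \eqref{eq:mgf} under $\bb^*$ and under $\bb\in A$ gives
\[
\Ep_y[e^T]\le e^{w/2},\qquad
\Ep_y[\Lambda_{\bb}e^{-T}]\le\exp\Big\{\frac w2-\sum_ih_i\Delta_{\bb}(\bx_i)\Big\}\le e^{-3w/2}.
\]
By Fubini's theorem and the Cauchy--Schwarz inequality,
\[
\Ep_y[Z_A^{1/2}]\le\big(\Ep_y[e^T]\,\Ep_y[Z_Ae^{-T}]\big)^{1/2}\le e^{-w/2}.
\]
Jensen's inequality then gives $\Ep_y[Z_A^\alpha]\le e^{-\alpha w}$, and $w=\sum_id_A(\bx_i)^2/(4v)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
By the usual volume comparison, $\mB$ is covered by at most $(1+2Rn)^k\le n^{2k}$ closed balls of radius $1/n$ centered in $\mB$. Call their intersections with $\mB$ cells. If $\bb$ lies in a cell $A$, then
\begin{equation}\label{eq:osc}
|\Delta_{\bb}(\bx)|\le d_A(\bx)+2G\|\bx\|_2/n.
\end{equation}
Let $\Omega_0$ be the event in Lemma~\ref{lem:mass}. Since a probability is at most its $\alpha$th power,
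\begin{equation}\label{eq:power}
\mone_{\Omega_0}\Pi(A\mid\mD)\le\exp(\alpha C_0n\delta_n^2)\,Z_A^\alpha.
\end{equation}

\emph{Cases (a) and (b).}
There is a constant $c_0$ such that $\Ep\exp(|\Delta_{\bb}(\bX)|/c_0)\le2$ whenever $\|\bb\|_2\le R$. Put $H=c_0\log n$. The inequality $z_+^2\le2e^z$ gives $\|(|\Delta_{\bb}|-H)_+\|_P^2\le4c_0^2/n$. Together with \eqref{eq:osc} and \eqref{eq:basic}, this yields
\[
\|\Delta_{\bb}\|_P\le\|d_A\wedge H\|_P+\delta_n\qquad(\bb\in A).
\]
Let $M\ge2$. Every cell that meets $\{\|\Delta_{\bb}\|_P>M\delta_n\}$ thus has $\|d_A\wedge H\|_P\ge M\delta_n/2$.

For such a cell, apply Lemma~\ref{lem:cell} with $\alpha=4v/H^2$ and average over the covariates. As $e^{-z}\le1-(z\wedge1)/2$ for $z\ge0$,
\[
\Ep[Z_A^\alpha\mid\mD_1]\le\Big(1-\frac{\|d_A\wedge H\|_P^2}{2H^2}\Big)^m
\le\exp\Big(-\frac{M^2n\delta_n^2}{16H^2}\Big).
\]
Summing \eqref{eq:power} over these cells gives
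\[
\Ep\big[\mone_{\Omega_0}\Pi(\|\Delta_{\bb}\|_P>M\delta_n\mid\mD)\big]
\le n^{2k}\exp\Big\{-\Big(\frac{M^2}{16}-4vC_0\Big)\frac{n\delta_n^2}{H^2}\Big\}.
\]
Since $n\delta_n^2/H^2\ge c_0^{-2}k\log n$, the right side is at most $n^{-k}$ for large $M$. This proves cases (a) and (b).

\emph{Case (c).}
We use the same sum with $\alpha=1/2$ and keep the covariates fixed. On $\Omega$ we have $\tr(S)\le m\|S\|_\op\le Cn$, so \eqref{eq:osc} gives $\|\Delta_{\bb}\|_m\le\|d_A\|_m+\delta_n$ for $\bb\in A$. Hence, on $\Omega$ and for large $M$,
\begin{equation}\label{eq:insample}
\Ep_y\big[\mone_{\Omega_0}\Pi(\|\Delta_{\bb}\|_m>M\delta_n\mid\mD)\big]
\le n^{2k}\exp\Big\{-\Big(\frac{M^2}{64v}-\frac{C_0}{2}\Big)n\delta_n^2\Big\}\longrightarrow0.
\end{equation}
This bound uses none of (a)--(c). Under (c), on $\Omega$ every $\bb\in\mB$ satisfies
\[
\|\Delta_{\bb}\|_P^2\le G^2\|\bb-\bb^*\|_\Sigma^2
\le G^2\|\bb-\bb^*\|_S^2+C\delta_n^2
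\le(G/c)^2\|\Delta_{\bb}\|_m^2+C\delta_n^2,
\]
and the theorem follows from \eqref{eq:insample}.\qed

\section{Proof of the Extension}\label{app:extension}
We use two published inequalities.
\begin{itemize}
\item L\'evy's inequality \cite[Proposition 2.3]{lt}: independent symmetric random vectors $W_i$ in a finite-dimensional normed space satisfy $\Pr(\max_i\|W_i\|>t)\le2\Pr(\|\sum_iW_i\|>t)$.
\item Feige's inequality \cite[Theorem 1]{feige}: independent, identically distributed, nonnegative, integrable variables $\xi_1,\dots,\xi_m$ satisfy $\Pr(\sum_i\xi_i\le(m+1)\Ep\xi_1)\ge1/13$.
\end{itemize}
We have $\gamma_n(\log n)^2\le\rho_n(\log n)^2+\delta_n^2$. By \eqref{eq:insample}, Theorem~\ref{thm:general} will follow once we show that w.h.p.
\begin{equation}\label{eq:transfer}
\|\Delta_{\bb}\|_P^2\le C\|\Delta_{\bb}\|_m^2+C\gamma_n(\log n)^2\qquad\text{for all }\|\bb\|_2\le R.
\end{equation}

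\emph{Large covariates.}
Let $W_i=\bx_i\bx_i^\top-\bx_i'\bx_i'^\top$, where the $\bx_i'$ are independent copies. By \eqref{eq:omega}, $\|\sum_iW_i\|_\op\le t$ w.h.p.\ for $t=Cn\gamma_n$. L\'evy's inequality and independence give $m\Pr(\|W_1\|_\op>t)\to0$. Put $D^2=t+2\tr(\Sigma)\lesssim n\gamma_n$. We have $\|W_1\|_\op\ge\|\bx_1\|_2^2-\|\bx_1'\|_2^2$ and $\Pr(\|\bx_1'\|_2^2\le2\tr(\Sigma))\ge1/2$. Hence $m\Pr(\|\bX\|_2>D)\to0$.

Fix a unit vector $\bu$ and put $\xi_i=(\bu^\top\bx_i)^2\mone\{\|\bx_i\|_2\le D\}$. With probability tending to one uniformly in $\bu$,
\[
\sum_i\xi_i=m\|\bu\|_S^2\ge m(\|\bu\|_\Sigma^2-C\gamma_n).
\]
This event meets the event in Feige's inequality, so $\|\bu\|_\Sigma^2-\Ep\xi_1\le C\gamma_n+\|\Sigma\|_\op/m\le C\gamma_n$. Since $g$ is Lipschitz,
\begin{equation}\label{eq:large}
\Ep\big[\Delta_{\bb}(\bX)^2\mone\{\|\bX\|_2>D\}\big]\le C\gamma_n\qquad(\|\bb\|_2\le R).
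\end{equation}

\emph{Bounded covariates.}
Write $P$ and $P_m$ for the population and empirical laws of the covariate. Put $\tau_0=RGD$ and fix $0<\tau\le\tau_0$. For $\bz,\bb\in\R^p$, let
\[
\chi_{\bz}(\bx)=\mone\{\|\bx\|_2\le D,\ |\Delta_{\bz}(\bx)|>2\tau\},\qquad
\nu_{\bb}=N\Big(\bb,\frac{\tau^2}{2G^2D^2\log n}I_p\Big).
\]
The variable $\Phi(\bz)=m(P\chi_{\bz}/2-P_m\chi_{\bz})$ has $\Ep e^{\Phi(\bz)}\le1$. Thus $\int e^\Phi\dd\nu_{\bm0}\le n$ with probability at least $1-1/n$. On that event, Jensen's inequality gives, for all $\|\bb\|_2\le R$,
\[
\int\Phi\,\dd\nu_{\bb}\le K(\nu_{\bb},\nu_{\bm0})+\log n\le2(\tau_0/\tau)^2\log n.
\]
If $\|\bx\|_2\le D$ and $\bz\sim\nu_{\bb}$, the Gaussian tail bound shows that $|\Delta_{\bz}(\bx)-\Delta_{\bb}(\bx)|>\tau$ has probability at most $2/n$. Consequently,
\begin{equation}\label{eq:level}
P(\|\bx\|_2\le D,\ |\Delta_{\bb}|>3\tau)\le2P_m(|\Delta_{\bb}|>\tau)+\frac{C\tau_0^2\log n}{n\tau^2}.
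\end{equation}

W.h.p.\ this holds at all the levels $\tau_j=2^{-j}\tau_0$, $0\le j\le J=\lceil\log_2n\rceil$. If $\|\bx\|_2\le D$, then $|\Delta_{\bb}(\bx)|\le2\tau_0$. Moreover,
\[
z^2\le9\tau_J^2+36\sum_j\tau_j^2\mone\{z>3\tau_j\}\quad(0\le z\le2\tau_0),\qquad
\sum_j\tau_j^2\mone\{z>\tau_j\}\le\frac43z^2\quad(z\ge0).
\]
Multiplying \eqref{eq:level} by $\tau_j^2$ and summing over $j$ therefore gives
\[
P\big[\Delta_{\bb}^2\mone\{\|\bx\|_2\le D\}\big]\le C\|\Delta_{\bb}\|_m^2+CD^2(\log n)^2/n.
\]
Adding \eqref{eq:large} proves \eqref{eq:transfer}.\qed

\section{Proof of the Negative Results}\label{app:counter}
For a set $A$ determined by $\mD_1$, we have $\Ep[Z_A\mid\mD_1]=\Pi(A)$. Markov's inequality then gives the following implication, for either prior and any sequence $a_n\to\infty$:
\begin{equation}\label{eq:dominance}
Z\ge e^{-a_n}\text{ and }\Pi(A)\le e^{-2a_n}\text{ w.h.p.}
\quad\Longrightarrow\quad\Pi(A\mid\mD)\to0\text{ in probability}.
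\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:collapse}]
Let $\bu$ be the projection of $\bb$ onto $E$. Under $\Pi^\circ$, its density on $\mB$ is proportional to
\[
\pi(\bu)=e^{-Q(\bu)}\big(1-\|\bu\|_2^2/R^2\big)^{(p-k)/2}.
\]
Fix $0<\zeta<1$. We have $Q(\bu/2)\le Q(\bu)$, and $(1-s)/(1-s/4)\le e^{-3s/4}$ for $0\le s\le1$. So $\pi(\bu)\le e^{-3(p-k)\zeta^2/8}\pi(\bu/2)$ when $\|\bu\|_2>\zeta R$. Integrating gives
\[
\Pi^\circ(\|\bu\|_2>\zeta R)\le2^ke^{-3(p-k)\zeta^2/8}.
\]
Lemma~\ref{lem:evidence} does not use the variance bound. Applied to the whole ball with a constant $r_n$, it gives $Z\ge e^{-Cn}$ w.h.p. Since $k=o(n)$ and $p/n\to\infty$, \eqref{eq:dominance} shows that the posterior mass of $\{\|\bu\|_2>\zeta R\}$ vanishes.

On $\Omega$ we have $\|\bb-\bu\|_\Sigma^2\le R^2(\hat\lambda_{k+1}+C\gamma_n)\le C\delta_n^2$. Hence
\[
\|g(\bX^\top\bb)-g(0)\|_P\le G\|\bb\|_\Sigma\le C(\|\bu\|_2+\delta_n).
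\]
As $\zeta$ is arbitrary, the result follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
If part (i) is omitted, take $\bb^*=2R\bm e_1$ in Example~\ref{ex:sign}. The error is then at least $R$ throughout $\mB$.

If part (ii) is omitted, let $F_t$ be the exponential distribution with mean $g(t)=1+|t|$. For two means $\mu,\mu'\ge1$, the log-likelihood ratio is $\log(\mu'/\mu)+y(1/\mu'-1/\mu)$. Under the mean $\mu$, its expectation is at most $(\mu-\mu')^2/(\mu\mu')$, and its second moment is at most $6(\mu-\mu')^2$. So both readings of Assumption~\ref{ass:KL} hold.

Let $\bX=(X_1,X_2,0,\dots,0)$ have independent symmetric coordinates. Here $|X_1|=1$, while $|X_2|=n^{1/4}$ with probability $n^{-0.9}$ and $X_2=0$ otherwise. Then $\lambda_1=1$ and $\lambda_2=n^{-0.4}$. Since $\Ep X_2^4=n^{0.1}$, Chebyshev's inequality gives $\|\hat\Sigma-\Sigma\|_\op=O_P(n^{-0.45})$. Assumptions~\ref{ass:emp} and~\ref{ass:spec} therefore hold with $L_\kappa=U_\kappa=2$ and $\rho_n=\varepsilon_n^2=n^{-0.44}$. W.h.p.\ $\hat\Sigma$ has rank two, $E=\mathrm{span}(\bm e_1,\bm e_2)$, and $\hat\Sigma_{22}\le2n^{-0.4}$. Take $R=1$ and $\bb^*=\bm e_2$.

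The set $N=n^{-1}\mB$ has prior mass at least $n^{-2}$ by \eqref{eq:dilation}. For $\bb\in N$, separating the events $X_2=0$ and $X_2\ne0$ gives
\[
K(P_{\bb^*},P_{\bb})\le n^{-2}+n^{-0.9}(1+n^{1/4}).
\]
As $\Ep(\log\Lambda_{\bb})_+\le\Ep\Lambda_{\bb}=1$, it follows that $\Ep|\log\Lambda_{\bb}|\le Cn^{0.35}$. Jensen's inequality on $N$ and Markov's inequality yield $Z\ge\exp(-n^{0.36})$ w.h.p.

If $\bb\in\mB$ and $|\beta_2|\ge1/2$, the Cauchy--Schwarz inequality gives $Q(\bb)\ge\beta_2^2/\hat\Sigma_{22}\ge n^{0.4}/8$. Writing $Q(\bb)=\frac34Q(\bb)+Q(\bb/2)$ and integrating, we obtain
\[
\Pi(|\beta_2|\ge1/2)\le4\exp(-3n^{0.4}/32).
\]
By \eqref{eq:dominance}, the posterior concentrates on $\{|\beta_2|<1/2\}$. On that set,
\[
\|\Delta_{\bb}\|_P\ge n^{-0.45}(n^{1/4}/2-1)\ge n^{-0.2}/3,
\]
which is of larger order than $\varepsilon_n\log n=n^{-0.22}\log n$.
\end{proof}

\end{document}
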